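# Robust Planning with Rank-3 Multipliers Realizes Every Closed Convex Semialgebraic Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust planning for linear systems whose uncertain inputs satisfy quadratic inequalities evaluated at the realized state. A finite reformulation is known for multipliers of rank 2. We determine which feasible sets occur at any rank. If every multiplier has one positive eigenvalue, the feasible set is a polyhedron. If every multiplier has one negative eigenvalue, it is second-order cone representable. For any other family of multipliers, and so already at rank 3, the feasible sets are exactly the closed convex semialgebraic sets. Each such subset of $\mathbb R^d$ is realized with $2d+13$ states and one linear terminal constraint, without approximation or auxiliary decision variables. Hence rank-3 problems have in general no exact semidefinite formulation, even with binary variables, and we give an instance with six states. We also show that half-space reachability is $\exists\mathbb R$-complete at rank 3, and that rank-2 problems approximate every compact convex semialgebraic set with error exponentially small in the horizon.

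## I. Introduction

A robust plan must satisfy its constraints along every trajectory that the uncertainty can produce. When the size of an uncertain input depends on the state, the dependence is commonly modeled by a quadratic inequality (QI) between that input and a measurement, specified by a symmetric multiplier matrix [1]. Finite convex formulations are available when the measurement is taken on the nominal trajectory [2], [3]. Spada and Açıkmeşe [4] take it on the realized trajectory, so that each uncertain input changes the bounds on later ones. For multipliers of rank 2 they enforce the resulting semi-infinite constraint through a finite max–min constraint, and they leave arbitrary rank to future work. Higher ranks appear as soon as errors are bounded in Euclidean norm. A planar navigation error $\|p\|\le\gamma\|q\|$, for instance, has a multiplier of rank 4.

Robust conic constraints have exact semidefinite reformulations in some cases and are NP-hard in many others [5]. Hardness does not exclude a large finite formulation, and the one in [4] already has exponential size. Whether any finite formulation exists depends on the geometry of the feasible set. Nemirovski [6] asked whether every convex semialgebraic set is semidefinite representable, and Helton and Nie [7] conjectured that it is. Scheiderer [8] disproved this. Later counterexamples include separable quantum states [9], copositive matrices [10] and, in a recent preprint, hyperbolicity cones [11]. Lee [12] studies the different question of convexifying control designs by nonlinear changes of variables. These works do not identify the class of sets that robust constraints generate.

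In this paper we identify that class for planning with QIs. Our main theorem states that *every* closed convex semialgebraic set is the robust feasible set of a linear system with planar disturbances $\|p_k\|\le|q_k|$ and one second-order cone constraint on the final state. The cone constraint can itself be produced by rank-3 multipliers. This yields a complete classification by the inertia of the multipliers. It also shows that an exact extension of [4] to rank 3 would have to represent every closed convex semialgebraic set.

The main difficulty is exactness. The uncertainty cannot be made to obey equations. It can only be penalized for violating them. A smooth penalty is quadratic in the violation while the gain from violating is usually linear, so a finite penalty weight gives only an approximation. We remove the linear term in two steps. Resolution of singularities and a polynomial Newton step handle the geometry of the set. A mechanism based on the parallelogram law then evaluates polynomials with an error proportional to the penalty.

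The closest results in spirit are the universality theorems for linkages [13], [14], from which we borrow the idea of evaluating polynomials through angles. Those theorems concern configuration spaces defined by equations. Parametrizations of semialgebraic sets by balls are studied in [15], [16]. Encoding constraints through equality in a norm inequality is a familiar device in hardness proofs, and our rank-2 approximation uses the reflections of [17], [18].

Sec. II defines the problem. Sec. III proves the main theorems and their consequences. Sec. IV gives the six-state example, and Sec. V concludes. The Appendix states the published results that we use.

### A. Notation

Vector norms are Euclidean unless marked otherwise, matrix norms are spectral, and $e_i$ is the $i$-th coordinate vector. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A set is *semidefinite representable* if it is a projection of the solution set of a linear matrix inequality. Second-order cone representability is defined in the same way.

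## II. Problem statement

For $k=0,\dots,N$, consider the system

$$
\begin{aligned}
x_{k+1}&=A_kx_k+B_{u,k}u_k+B_{p,k}p_k,\\
q_k&=C_kx_k+D_{u,k}u_k,
\end{aligned}
\qquad
\begin{bmatrix}q_k\\p_k\end{bmatrix}^{\top}M_k\begin{bmatrix}q_k\\p_k\end{bmatrix}\ge0 .
\tag{1}
$$

The pair $(q_k,p_k)$ is a *channel*, and both of its members may be vectors. Several channels acting at the same step can be listed consecutively by storing a copy of the state. The multiplier $M_k$ is symmetric and indefinite. Its *inertia* $(n_+,n_-)$ counts its positive and negative eigenvalues, so its rank is $n_++n_-$.

**Assumption II.1.** For every $k$ and every value of $q_k$, the set of $p_k$ satisfying the QI is nonempty and bounded.

A *plan* is a vector $w\in\mathbb R^d$. The initial state $x_0$, the controls $u_k$ and the constraint bounds $\beta$ are prescribed affine functions of $w$. Write $\boldsymbol x=(x_1,\dots,x_{N+1})$.

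> **Problem 1.** Minimize a convex cost $\mathcal L(w)$ over the *robust feasible set*
> $$\mathcal K=\{w:\ \alpha\boldsymbol x\le\beta(w)\ \text{ for every trajectory of (1)}\}.$$

Linear bounds on $w$ correspond to zero rows of the matrix $\alpha$. We ask which sets $\mathcal K$ can occur.

It is convenient to normalize the channels. Partition $M=M_k$ according to $(q,p)$. Boundedness at $q=0$ gives $M_{pp}=-R^\top R$ with $R$ invertible. Completing the square turns the QI into $\|R(p-Lq)\|^2\le q^\top Sq$, where $S$ is the Schur complement of $M_{pp}$. Nonemptiness gives $S=T^\top T$ with $T$ of full row rank $n_+$. Take $Tq$ and $R(p-Lq)$ as the new measurement and input. After renaming the matrices, (1) becomes

$$
x_{k+1}=A_kx_k+B_kp_k+b_k(w),\qquad q_k=C_kx_k+c_k(w),\qquad \|p_k\|\le\|q_k\|,
\tag{2}
$$

with $q_k\in\mathbb R^{n_+}$, $p_k\in\mathbb R^{n_-}$ and $b_k,c_k$ affine. Since $T$ has a right inverse, every system (2) arises in this way from any prescribed multipliers that satisfy Assumption II.1 and have the same inertias. We work with (2) from now on.

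## III. Exact realization via norm programs

We begin with the elementary part of the classification. It uses classical vertex and scenario-tree arguments, cf. [19], [20].

**Lemma III.1.** The following statements hold.

(a) $\mathcal K$ is closed, convex and semialgebraic.

(b) If all channels have $n_+=1$, each row of $\alpha\boldsymbol x\le\beta$ is robustly equivalent to at most $2^{N+1}$ linear inequalities.

(c) If all channels have $n_-=1$, then $\mathcal K$ is second-order cone representable, with fewer than $2^{N+1}$ cones per row.

*Proof.* The bound $\|p_k\|\le\|q_k\|$ holds if and only if $p_k=\Delta_kq_k$ for a gain matrix with $\|\Delta_k\|\le1$. For fixed gains, $\boldsymbol x$ is affine in $w$. Thus $\mathcal K$ is defined by a family of nonstrict affine inequalities, and it is closed and convex. It is semialgebraic by the Tarski–Seidenberg theorem.

Now fix one row, and add a state that accumulates it, so that the constraint is terminal. Let $V_k(x,w)$ be its worst-case violation starting from $x$ at step $k$. This is a supremum of affine functions, hence convex.

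If $q_k$ is scalar, an affine piece $a^\top x+\ell(w)$ of $V_{k+1}$ gives the two pieces

$$a^\top(A_kx+b_k(w))+\ell(w)\pm\|B_k^\top a\|\,q_k$$

of $V_k$. This proves (b).

If $p_k$ is scalar, convexity shows that $V_k(x,w)\le\mu$ if and only if some $\tau\ge\|q_k\|$ satisfies both inequalities

$$V_{k+1}(A_kx+b_k(w)\pm B_k\tau,\,w)\le\mu .$$

Recursion on $k$ proves (c). ∎

The rest of the section proves the converse of (a).

### A. Reduction of a convex cone to a polynomial family

The first step describes a cone by a polynomial map whose error is bounded by a polynomial penalty. Facts (G1)–(G4) are stated in the Appendix.

**Lemma III.2.** Let $\mathcal C\subseteq\mathbb R^{d+1}$ be a nonzero closed convex semialgebraic cone, let $\mathcal S$ be its set of unit vectors, and put $n=2d+1$. There are a polynomial map $F:\mathbb R^n\to\operatorname{span}\mathcal C$ and a polynomial $P\ge0$ on $\mathbb R^n$ with the following properties.

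(a) The zero set $\mathcal V$ of $P$ lies in $[-1,1]^n$, and $F(\mathcal V)=\mathcal S$.

(b) On every bounded subset of $\mathbb R^n$, we have $\operatorname{dist}(F(\xi),\mathcal S)\le\kappa P(\xi)$ for some constant $\kappa$.

*Proof. Step 1: a smooth cover.* By (G1), $\mathcal S$ is a finite union of sets

$$\{z:\ \|z\|^2=1,\ h_1(z)\ge0,\dots,h_l(z)\ge0\}.$$

Each is the projection of the real points of the variety

$$\|z\|^2=1,\qquad \tau_i^2=h_i(z)\quad(i=1,\dots,l).$$

This variety is finite over the sphere, so it has dimension $d$. Its set of real points is compact.

Apply (G2) to each irreducible component $X$. This gives a smooth $X'\subseteq X\times\mathbb P^{m}$ whose set of real points is compact. Remove from $X'$ the locus where the squares of the projective coordinates sum to zero. The result is affine and has the same real points. These points cover all real points of $X$ outside a subvariety of smaller dimension. Repeat the procedure on that subvariety.

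The disjoint union of the resulting varieties is a smooth affine variety $W$ of dimension at most $d$. Its set $\mathcal V$ of real points is compact, and a morphism $g$ maps $\mathcal V$ onto $\mathcal S$. By (G3) and a rescaling, we may take $W$ closed in affine $n$-space with $\mathcal V\subseteq[-1,1]^n$. Extend $g$ to a polynomial map on $\mathbb R^n$, and compose it with the orthogonal projection onto $\operatorname{span}\mathcal C$.

*Step 2: an error bound.* Let the entries of $f=(f_1,f_2,\dots)$ be finitely many generators of the ideal $I$ of $W$, and set $P=\|f\|^2$. Since $W$ is smooth, $\mathcal V$ is defined near each of its points by a subfamily of the $f_i$ with independent gradients. This subfamily is part of a local coordinate system. Away from $\mathcal V$, the function $\|f\|$ is positive. Compactness therefore gives, on every bounded set,

$$
\operatorname{dist}(\xi,\mathcal V)\le\kappa_1\|f(\xi)\| .
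\tag{3}
$$

*Step 3: a polynomial Newton step.* By (G4), the map $\mathbb R[\xi]/I^2\to\mathbb R[\xi]/I$ has an algebra section. Let the polynomial $r_i$ represent the image of $\xi_i$ under this section. Then $r_i-\xi_i\in I$ and $f_j\circ r\in I^2$ for all $i,j$. Hence $r$ fixes $\mathcal V$ pointwise, and $\|f(r(\xi))\|\le\kappa_2P(\xi)$ on bounded sets.

Set $F=g\circ r$. Property (a) is immediate. For (b), apply (3) at $r(\xi)$ and use that $g$ is Lipschitz on bounded sets. ∎

### B. Exact evaluation of polynomials

A *norm program* consists of a *seed* $s\in\mathbb R^m$ with $\|s\|\le1$ and scalar variables $t_1,\dots,t_T$. The variables are subject to the *gates*

$$
|t_j|\le\|G_jy\|,\qquad y=(1,s,t_1,\dots,t_T).
\tag{4}
$$

Each matrix $G_j$ has two rows and reads only $1,s,t_1,\dots,t_{j-1}$. A vector $y$ satisfying all these bounds is a *run*. The set $\mathcal Y$ of runs is compact.

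A variable $t_i$ with $i\le j$ is *live* after gate $j$ if a later gate reads it. The constant $1$ and the entries of $s$ always count as live. The *width* of the program is the largest number of variables that are live at one time.

Longer norms are also available. A bound $|t|\le\|(\ell_1,\dots,\ell_l)\|$ is implemented by the chain $|t^{(i)}|\le\|(t^{(i-1)},\ell_i)\|$ with $t^{(0)}=0$. The last variable ranges over exactly the required interval, and only one variable of the chain is live at a time.

**Lemma III.3.** Let $n,D\ge1$. There is a norm program with seed in $\mathbb R^{n+2}$ and width at most $n+12$, together with a bounded set $\Xi\subset\mathbb R^n$ and linear forms $\psi(y)$ and $\Phi_f(y)$, with the properties below. Here $f$ ranges over the polynomials of degree at most $D$ in $n$ variables, and $\Phi_f$ depends linearly on $f$.

(a) For every run $y$ we have $\psi(y)\ge0$, and there is a point $\xi\in\Xi$ such that

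$$|\Phi_f(y)-f(\xi)|\le\kappa_f\,\psi(y)\quad\text{for all }f.$$

The constants $\kappa_f$ do not depend on $y$.

(b) For every $\xi\in[-1,1]^n$ there is a run $y$ with $\psi(y)=0$ and $\Phi_f(y)=f(\xi)$ for all $f$.

*Proof. Step 1: the ideal computation.* For vectors $a,b$ of the same dimension, put

$$H(a,b)=\tfrac12\big(\|a+b\|,\ \|a-b\|\big)\in\mathbb R^2 .$$

The map $H$ is Lipschitz, and the parallelogram law gives

$$
\|H(a,b)\|^2=\tfrac12\big(\|a\|^2+\|b\|^2\big).
\tag{5}
$$

For $|\theta|\le\pi/4$, let $E(\theta)=(\cos(\tfrac\pi4+\theta),\sin(\tfrac\pi4+\theta))$. Let a bar denote a change of sign of the second coordinate. The unit vectors $E(\theta)$ and $\overline{E(\theta')}$ form the angle $\frac\pi2+\theta+\theta'\in[0,\pi]$. Therefore $H$ averages angles:

$$
H\big(E(\theta),\overline{E(\theta')}\big)=E\Big(\frac{\theta+\theta'}2\Big).
\tag{6}
$$

Given a unit seed $s\in\mathbb R^{n+2}$, define $\theta_i\in[-\frac\pi4,\frac\pi4]$ by $s_i=-\sin2\theta_i$ for $i\le n$. Then

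$$
H(s,\pm e_i)=E(\pm\theta_i),\qquad H(e_1,e_2)=E(0).
\tag{7}
$$

Let $\lambda$ be the least integer with $2^\lambda>D$, and put $\omega_i=2^{-i-\lambda}\theta_i$. For $\nu\in\mathbb Z^n$ with $\|\nu\|_1\le D$, write $\nu_i=\sum_{l=1}^\lambda2^{\lambda-l}\sigma_{il}$ with $\sigma_{il}\in\{0,\pm1\}$. Then

$$\nu^\top\omega=\sum_{l=1}^{\lambda}2^{-l}\sum_{i=1}^n2^{-i}\sigma_{il}\theta_i .$$

Horner's rule evaluates each of these sums by starting from $0$ and repeatedly averaging with the next term, last index first. By (6) and (7), finitely many applications of $H$ thus produce $E(\nu^\top\omega)$.

Do this for each $\nu$ in turn, recomputing the vectors (7) whenever they are needed. Call the successive outputs of $H$ $v_1,\dots,v_J$, and note that $J\ge n$. Put

$$
\eta=\frac1{40J},\qquad \xi_i=\frac{2^{i+\lambda+1}}{\eta}\,\sin\omega_i .
\tag{8}
$$

These points $\xi$ form a bounded set $\Xi$.

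If $\deg f\le D$, then $f(\xi)$ is a linear combination of the functions $\cos\nu^\top\omega$ and $\sin\nu^\top\omega$ with $\|\nu\|_1\le D$. Moreover,

$$\sqrt2\cos\theta=E_1(\theta)+E_2(\theta),\qquad \sqrt2\sin\theta=E_2(\theta)-E_1(\theta).$$

So $f(\xi)$ is a linear form in $v_1,\dots,v_J$. We fix such a form $\Phi_f$ for each monomial and extend linearly in $f$.

*Step 2: the program.* Replace each assignment $v_j=H(a,b)$ by the bounds

$$|v_{j,1}|\le\hat v_{j,1},\qquad |v_{j,2}|\le\hat v_{j,2},$$

where $\hat v_j=H(a,b)$ is evaluated at the values taken in the run. By (5) and induction, $\|v_j\|\le\|\hat v_j\|\le1$.

Choose a rational unit vector $v^\circ$ within distance $\eta$ of $E(0)$. Add three variables $g_+,g_-,t$ with

$$|g_\pm|\le\hat g_\pm:=\tfrac12\big\|(v_1\pm v^\circ,\dots,v_J\pm v^\circ)\big\|,\qquad |t|\le\|\Pi Z\| .$$

Here $Z=(s,g_+,g_-)$, and $\Pi$ is the orthogonal projector onto the hyperplane $10g_-=s_{n+1}$. Define

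$$\psi=\sqrt{J+1}-t .$$

Append each $v_j$ to the chains for $g_+$ and $g_-$ as soon as it is produced. Besides the $n+3$ entries of $(1,s)$, the following are then live:

- one variable from each of these two chains;
- at most three planar vectors, namely the two running averages and one vector from (7);
- at most one further scalar, belonging to the quantity being formed.

The width is therefore at most $n+12$.

*Step 3: proof of (a).* The parallelogram law gives $\hat g_+^2+\hat g_-^2=J-\frac12\sum_j(1-\|v_j\|^2)$. Hence

$$
\begin{aligned}
J+1-\|\Pi Z\|^2={}&(1-\|s\|^2)+\tfrac12\sum_j(1-\|v_j\|^2)\\
&+(\hat g_+^2-g_+^2)+(\hat g_-^2-g_-^2)+\|Z-\Pi Z\|^2 .
\end{aligned}
\tag{9}
$$

Every term on the right is nonnegative, so $|t|\le\sqrt{J+1}$ and $\psi\ge0$. The left side is at most $J+1-t^2\le2\sqrt{J+1}\,\psi$. Thus every term on the right is $O(\psi)$, uniformly over runs.

In particular, $|g_-|\le\frac1{10}+O(\sqrt\psi)$ and $\hat g_-^2=g_-^2+O(\psi)$. So there is a $\psi_0>0$ such that $\psi\le\psi_0$ implies $s\ne0$ and $\hat g_-\le\frac18$.

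Consider a run with $\psi\le\psi_0$. Then $\|v_j-v^\circ\|\le\frac14$ for every $j$, so both entries of $v_j$ are at least $\frac14$. Since $v_j\le\hat v_j$ entrywise,

$$\tfrac12\|\hat v_j-v_j\|_1\le\|\hat v_j\|^2-\|v_j\|^2\le1-\|v_j\|^2=O(\psi).$$

Also, $s$ is within $O(\psi)$ of the unit seed $s/\|s\|$. Because $H$ is Lipschitz, induction on $j$ shows that each $v_j$ is within $O(\psi)$ of its ideal value for that unit seed. This proves (a), with $\xi$ given by (8).

For runs with $\psi>\psi_0$, take $\xi=0$ and use the compactness of $\mathcal Y$.

*Step 4: proof of (b).* Given $\xi\in[-1,1]^n$, solve (8) for $\theta$. Since $\arcsin\tau\le2\tau$ on $[0,1]$, we have $|\theta_i|\le\eta$. The ideal vectors $v_j$ then satisfy $\|v_j-v^\circ\|\le2\eta$, so $\hat g_-\le\eta\sqrt J\le\frac1{40}$.

Set $s_i=-\sin2\theta_i$ for $i\le n$, and set $s_{n+1}=10\hat g_-$. The squares of these entries sum to at most $4n\eta^2+\frac1{16}<1$. We can therefore choose $s_{n+2}$ so that $\|s\|=1$.

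Let every gate take its largest value. This reproduces the ideal computation and makes the right side of (9) vanish. Hence $\psi=0$ and $\Phi_f=f(\xi)$. ∎

### C. From norm programs to planning problems

Reading a norm program backwards produces a system with state-dependent planar disturbances.

**Lemma III.4.** Consider a norm program with seed in $\mathbb R^m$ and width $n_x$, and let $a(w)$ be affine in $w$. There is a system (2) with $n_x$ states, all of whose channels have inertia $(1,2)$, such that

$$
\min_{y\in\mathcal Y}a(w)^\top y=\min_{\text{trajectories}}\big(x'-\|x''\|\big)\qquad\text{for all }w .
\tag{10}
$$

Here $x'$ is one coordinate of the final state, and $x''$ is a block of $m$ other coordinates.

*Proof.* Let $\mathcal Y_j$ be the set of partial runs $(1,s,t_1,\dots,t_j,0,\dots,0)$, and put $\mu_j(z)=\min_{y\in\mathcal Y_j}z^\top y$. Write $z'$, $z''$ and $z_j$ for the parts of $z$ that multiply $1$, $s$ and $t_j$. Minimizing over $t_j$ first gives

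$$\mu_j(z)=\min_{y\in\mathcal Y_{j-1}}\big(z^\top y-|z_j|\,\|G_jy\|\big)=\min_{\|p\|\le|z_j|}\mu_{j-1}\big(z+G_j^\top p\big).$$

Also, $\mu_0(z)=z'-\|z''\|$. Thus (10) holds for the system that starts at $z=a(w)$ and, for $j=T,\dots,1$, performs

$$z\leftarrow z+G_j^\top p,\qquad p\in\mathbb R^2,\quad\|p\|\le|z_j| .$$

It remains to reduce the number of states. After gates $T,\dots,j+1$ have been processed, $z-a(w)$ is supported on the variables read by those gates. The entries $z_{j+1},\dots,z_T$ are never used again. So it suffices to store the entries of $z-a(w)$ that belong to variables live after gate $j$, and there are at most $n_x$ of these.

The entry $a_j(w)$ enters as the offset of the corresponding measurement. A final step without uncertainty adds the entries of $a(w)$ that belong to $1$ and $s$. ∎

We can now state the main result.

**Theorem III.5 (Universality).** Let $\mathcal K\subseteq\mathbb R^d$ be any closed convex semialgebraic set. There is a system (2) with at most $2d+13$ states, all of whose channels have inertia $(1,2)$, such that

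$$
\mathcal K=\{w:\ \|x''\|\le x'\ \text{ for every trajectory}\},
\tag{11}
$$

where $x'\in\mathbb R$ and $x''\in\mathbb R^{2d+3}$ are parts of the final state. By appending $2d+2$ channels of inertia $(2,1)$, and no further states, the cone constraint can be replaced by one linear terminal constraint.

*Proof.* Let

$$\mathcal C=\{z\in\mathbb R^{d+1}:\ z^\top(1,w)\ge0\ \text{ for all }w\in\mathcal K\}$$

be the cone of valid inequalities. It is closed, convex and semialgebraic, and it contains $(1,0)$. By the separation theorem,

$$
\mathcal K=\{w:\ z^\top(1,w)\ge0\ \text{ for all }z\in\mathcal C\}.
\tag{12}
$$

This includes the case $\mathcal K=\varnothing$.

Take $F,P,\mathcal V,\mathcal S$ from Lemma III.2. Apply Lemma III.3 with $n=2d+1$ and with $D$ bounding the degrees of $F$ and $P$. Define $\Phi_F$ componentwise. By linearity in $f$, it takes values in $\operatorname{span}\mathcal C$.

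For a run $y$ with associated point $\xi\in\Xi$, the two lemmas give constants $\kappa_1,\kappa_2,\kappa_3$, independent of $y$, such that

$$
\operatorname{dist}(\Phi_F(y),\mathcal C)\le\kappa_1P(\xi)+\kappa_2\psi(y)\le\kappa_1\Phi_P(y)+\kappa_3\psi(y)=:\Psi(y).
$$

The error bound $\Psi$ is a linear form in the run, and so it can be compensated linearly. Choose $z^\circ$ in the relative interior of $\mathcal C$, scaled so that $\mathcal C$ contains the unit ball of $\operatorname{span}\mathcal C$ centered at $z^\circ$. Define the linear map

$$Yy=\Phi_F(y)+\Psi(y)\,z^\circ .$$

For any run, $\Phi_F(y)=z+\delta$ with $z\in\mathcal C$, $\delta\in\operatorname{span}\mathcal C$ and $\|\delta\|\le\Psi(y)$. Then $\delta+\Psi(y)z^\circ\in\mathcal C$, and hence $Yy\in\mathcal C$.

For $\xi\in\mathcal V$, the run from Lemma III.3(b) has $\Psi(y)=0$ and $Yy=F(\xi)$. Therefore

$$
\mathcal S\subseteq Y\mathcal Y\subseteq\mathcal C .
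\tag{13}
$$

Put $a(w)=Y^\top(1,w)$. By (12) and (13), $w\in\mathcal K$ if and only if $\min_{y\in\mathcal Y}a(w)^\top y\ge0$. Lemma III.4 now gives (11) with at most $n+12=2d+13$ states.

Finally, for $i=2,\dots,2d+3$, overwrite $x''_1$ by a scalar input $p$ with $|p|\le\|(x''_1,x''_i)\|$. The largest possible final value of $x''_1$ is the original $\|x''\|$. So the linear constraint $x''_1-x'\le0$ has the same worst-case violation as the cone constraint. ∎

In this construction the plan enters through the controls at many steps. Storing $(1,w)$ in $d+1$ additional constant states gives an instance in which it enters only through the initial state.

**Theorem III.6 (Classification).** Fix a nonempty family of indefinite multipliers satisfying Assumption II.1. Consider all instances of Problem 1 whose multipliers belong to this family.

1. If every member has $n_+=1$, the robust feasible sets are exactly the polyhedra.
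2. If every member has $n_-=1$, all robust feasible sets are second-order cone representable.
3. If neither condition holds, the robust feasible sets are exactly the closed convex semialgebraic sets.

*Proof.* Cases 1 and 2 follow from Lemma III.1, since every polyhedron occurs with $B_k=0$.

In case 3, some member has $n_-\ge2$. It simulates a channel of inertia $(1,2)$: pad the measurement with zeros and use only two entries of the input. Likewise, some member has $n_+\ge2$ and simulates inertia $(2,1)$. Now apply Theorem III.5 and Lemma III.1(a). ∎

The componentwise navigation bounds $|p^j|\le\gamma|q^j|$ of [4] belong to case 1. Their Euclidean counterpart in the plane has inertia $(2,2)$, and this single multiplier belongs to case 3.

### D. Consequences

**Corollary III.7.** In case 3 of Theorem III.6, some instance of Problem 1 has a feasible set that is not a finite union of semidefinite representable sets. In particular, that set has no exact description by linear matrix inequalities with finitely many auxiliary continuous and binary variables.

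*Proof.* A convex finite union of semidefinite representable sets equals its convex hull, which is semidefinite representable by (S1). Apply Theorem III.6 to the set in (S2). ∎

This also excludes an exact finite max–min formulation in the style of [4], even if its affine pieces are replaced by second-order cone or semidefinite constraints.

Next we consider complexity. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP.

**Corollary III.8.** Given a rational system (2), a rational plan and one rational constraint row, consider deciding whether some trajectory satisfies $\alpha\boldsymbol x\ge\beta$. This problem is in NP for channels of rank 2 and is $\exists\mathbb R$-complete for channels of rank 3.

*Proof.* The quantity $\alpha\boldsymbol x$ is affine in each gain $\Delta_k$. At rank 2, a sequence of gains $\pm1$ is therefore a certificate. Membership in $\exists\mathbb R$ is clear at every rank.

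For hardness, start from the quadratic equations in (C1). Add a variable $\tau$ and the equation $\|\xi\|^2+\tau^2=1$. We obtain quadratic equations $f_i=0$, in $n$ variables say, whose real solutions all lie in $[-1,1]^n$.

Use Lemma III.3 with $D=2$. Before fixing $\eta$, add spare copies of $H(e_1,e_2)$ so that $J+1$ is a perfect square. The program has polynomially many gates. Its matrices, and the forms $\psi$ and $\sqrt2\,\Phi_{f_i}$, are rational and computable in polynomial time.

Write $v=(v_1,\dots,v_J)$, and let $\Pi'$ be the rational orthogonal projector onto $\{v:\Phi_{f_i}=0\text{ for all }i\}$. Add a variable $t'$ with $|t'|\le\|(1,\Pi'v)\|$. The linear form

$$\psi+\sqrt{J+1}-t'$$

is nonnegative on runs. If it vanishes, then $\psi=0$ and $\Pi'v=v$, so Lemma III.3(a) gives a common zero of the $f_i$. Conversely, a common zero gives a run on which the form vanishes, by Lemma III.3(b).

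Lemma III.4 and the last step in the proof of Theorem III.5 convert this form into the required instance. ∎

The theorem also has a consequence for the rank-2 problems of [4].

**Corollary III.9.** Let $\mathcal K\subset\mathbb R^d$ be nonempty, compact, convex and semialgebraic. For $0<\varepsilon<\frac12$, there is an instance of Problem 1 with rank-2 channels, at most $2d+15$ states and horizon $O(\log(1/\varepsilon))$, whose feasible set contains $\mathcal K$ and lies within distance $\varepsilon$ of it. The implied constant depends on $\mathcal K$.

*Proof.* Take the instance with a linear constraint from Theorem III.5, and let $V(w)$ be its worst-case violation. Suppose that $\mathcal K$ lies in the ball of radius $R$ about the origin. For $w\notin\mathcal K$, the supporting half-space at the point of $\mathcal K$ nearest to $w$, together with (13), gives

$$
V(w)\ge\operatorname{dist}(w,\mathcal K)/\sqrt{1+R^2}.
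\tag{14}
$$

Add two states $v\in\mathbb R^2$. For a unit vector $a$, consider the rank-2 step

$$v\leftarrow v-(a^\top v)a+pa,\qquad |p|\le|a^\top v| .$$

It never increases $\|v\|$, and it can act either as the identity or as the reflection in $a^\perp$.

Apply this step successively for the mirror lines at angles $\pi/2^j$, $j=0,\dots,L$. The reflections with indices up to $j$ generate a dihedral group of order $2^{j+1}$, in which the preceding group has index two. Hence these steps can realize every rotation by a multiple of $2\pi/2^L$.

Replace each rank-3 channel as follows. Load $q_k$ into $v$, padding with a zero if needed. Apply the $L+1$ steps while holding the other states. Then read $p_k$ from $v$ or from its first entry.

Every input produced in this way is admissible in the original system. The original worst case is attained with gains $\Delta_k$ that are unit row or column vectors, and each such gain is approximated within $O(2^{-L})$. The new worst-case violation $V_L$ therefore satisfies

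$$V(w)-\kappa2^{-L}(1+\|w\|)\le V_L(w)\le V(w).$$

So $V_L\le0$ on $\mathcal K$. Conversely, if $V_L(w)\le0$, then (14) and $\|w\|\le R+\operatorname{dist}(w,\mathcal K)$ give $\operatorname{dist}(w,\mathcal K)=O(2^{-L})$ for large $L$. The horizon is $O(L)$. ∎

### E. Complete algorithm

Algorithm 1 collects the steps of the construction.

> **Algorithm 1.** Realization of a closed convex semialgebraic set $\mathcal K$
>
> 1. Form the cone $\mathcal C$ of inequalities valid on $\mathcal K$.
> 2. Obtain $F$ and $P$ from Lemma III.2.
> 3. Build the norm program of Lemma III.3 for their degrees.
> 4. Form $Y=\Phi_F+z^\circ\Psi$ and set $a(w)=Y^\top(1,w)$.
> 5. Reverse the program as in Lemma III.4, and impose $\|x''\|\le x'$.

## IV. Example

We give a direct instance of Corollary III.7 with six states. The states are $\delta^1,\delta^2\in\mathbb R^2$, a work register $\rho$ and an accumulator $\sigma$, all initially zero. The plan is $w=(w_{ij})_{i,j\ge0,\ i+j\le6}\in\mathbb R^{28}$.

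First, two channels of inertia $(1,2)$ with $q=1$ place $\delta^1$ and $\delta^2$ anywhere in the unit disk. Then, for each pair $(i,j)$, the system sets $\rho\leftarrow w_{ij}$ and applies the step

$$
\rho\leftarrow2\rho+p-1,\qquad |p|\le\|\delta^l+\rho e_1\|,
\tag{15}
$$

$i$ times with $l=1$ and $j$ times with $l=2$. It then sets $\sigma\leftarrow\sigma+\rho$. Each step (15) has inertia $(2,1)$. The terminal constraint is $\sigma\le0$.

**Proposition IV.1.** The robust feasible set $\mathcal K$ of this instance is not a finite union of semidefinite representable sets.

*Proof.* The worst-case final value of $\sigma$ is convex in $(\delta^1,\delta^2)$. We may therefore take both vectors on the unit circle. Put $\xi_l=2+\delta^l_1$, which ranges over $[1,3]$.

The largest outcome of (15) is $\chi_l(\rho)=2\rho+\|\delta^l+\rho e_1\|-1$. This function is increasing, so the worst case takes the largest outcome at every step. Moreover,

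$$\xi_l\rho\le\chi_l(\rho)\le\xi_l\rho+\tfrac12\rho^2 .$$

Let $V(w)$ be the worst-case final value of $\sigma$, and put

$$h(w)=\max_{\xi\in[1,3]^2}\sum_{i,j}w_{ij}\,\xi_1^i\xi_2^j .$$

Composing the bounds on $\chi_l$ gives $V\ge h$ everywhere, and $V(w)\le h(w)+O(\|w\|^2)$ near the origin. Thus $\mathcal K\subseteq\{h\le0\}$, and $h(w)<0$ implies $\tau w\in\mathcal K$ for small $\tau>0$. Lowering $w_{00}$ lowers $h$, so the closed conic hull of $\mathcal K$ is exactly $\{h\le0\}$.

Suppose that the convex set $\mathcal K$ were a finite union of semidefinite representable sets. By (S1), the cone $\{h\le0\}$ and its polar would then be semidefinite representable. The section of the polar on which the $(0,0)$ entry equals $1$ is

$$\operatorname{conv}\{(\xi_1^i\xi_2^j)_{i+j\le6}:\ \xi\in[1,3]^2\}.$$

This contradicts (S2). ∎

## V. Conclusion

We have classified robust planning with QIs at the realized state according to the inertia of the multipliers. Scalar measurements lead to linear constraints, and scalar uncertain inputs lead to second-order cone constraints. Every other family of multipliers generates all closed convex semialgebraic sets, with a number of states linear in the dimension of the plan. In that case exact conic formulations require additional structure in the dynamics, and general conic methods must approximate.

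Our systems are time-varying. The horizon in Theorem III.5 depends on a resolution of singularities, and we have not bounded it. We also do not know whether $2d+13$ states in that theorem, or six states in the example, is the least possible number.

## Appendix

### A. Results from algebraic geometry

A variety here is a reduced separated scheme of finite type over $\mathbb R$, possibly reducible. Smoothness refers to complex points as well as real ones.

**(G1) Finiteness theorem** [21, Thm. 2.7.2]. Every closed semialgebraic set is a finite union of sets $\{h_1\ge0,\dots,h_l\ge0\}$ with polynomials $h_i$.

**(G2) Resolution of singularities** [22]. For every irreducible affine variety $X$, there is a smooth closed subvariety $X'\subseteq X\times\mathbb P^m$, for some $m$, whose projection to $X$ is an isomorphism over a dense open subset of $X$.

**(G3) Embedding** (generic linear projection; see [23]). Every smooth affine variety of dimension at most $d$ is isomorphic to a closed subvariety of affine $(2d+1)$-space.

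**(G4) Infinitesimal lifting** [24]. Smooth algebras are formally smooth. In particular, if $\mathbb R[\xi]/I$ is smooth over $\mathbb R$, then the surjection $\mathbb R[\xi]/I^2\to\mathbb R[\xi]/I$ has a section that is an $\mathbb R$-algebra homomorphism.

### B. Results on representability and complexity

**(S1) Closure properties** [7], [25]. Semidefinite representability is preserved by affine sections, convex hulls of finite unions, conic hulls, closures and polars.

**(S2) Scheiderer's theorem** [8, Sec. 4]. If $U\subseteq\mathbb R^2$ is semialgebraic and has nonempty interior, then the closed convex hull of $\{(\xi_1^i\xi_2^j)_{1\le i+j\le6}:\xi\in U\}$ is a semialgebraic set that is not semidefinite representable.

**(C1) Bounded quadratic feasibility** [26]. Deciding whether finitely many rational polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete.
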